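# Higher-Order Accurate Confidence Bounds for the Extreme Marginal Expected Shortfall of Geometrically Mixing Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence bounds for the marginal expected shortfall $\mathbb E(X_h\mid Y_0>U_Y(1/p))$, $p\le 1/n$, of a stationary, geometrically $\beta$-mixing series with Pareto-type margins, $\gamma_X<1$ and tail dependence at lag $h$. We assume that the tail approximations hold at a power rate $\rho\in(0,1]$, that a smoothed Hill estimator has a bounded and nondegenerate normalized variance, and that $k=\lfloor n^a\rfloor$ extremes are used, with $0<a<2\rho/(1+2\rho)$. We construct a block bootstrap bound whose coverage error after $J$ iterations is $O(k^{-J/2})$, up to logarithms, plus a bias term $O(\sqrt k(k/n)^\rho)$. For $J\ge2/a$ only the bias term remains, and no bound with the same order of local power has a worst-case error of smaller order. By comparison, the existing multiplier block bootstrap has an error of order $1/\log^2n$ in an example with independent Pareto data. The main tool is an Edgeworth expansion that needs no Cramér condition, because the blocks receive slightly unequal weights.

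**Keywords:** marginal expected shortfall, mixing, coverage error, Edgeworth expansion, iterated bootstrap.

## 1 Introduction

This paper asks how accurately one can state the uncertainty of an extreme risk estimate computed from dependent data. For a strictly stationary series $((X_t,Y_t))_{t\in\mathbb Z}$ and a fixed lag $h\geq1$, the marginal expected shortfall (MES) is
$$\theta_{h,p}=\mathbb E\big(X_h\mid Y_0>U_Y(1/p)\big).$$
Here $U_\bullet(1/p)$ is the $(1-p)$-quantile of the margin $F_\bullet$, and $\bullet$ stands for $X$ or $Y$. The margins are of Pareto type with indices $\gamma_X<1$ and $\gamma_Y$. We observe $n$ pairs $(X_{i+h},Y_i)$ and take $p\le1/n$. An estimator based on $k$ extremes must then extrapolate by the factor $d=k/(np)$.

Cai et al. (2015) estimated the extreme MES from independent data, and Davison et al. (2023) and Padoan et al. (2023) treated mixing series without lags. Goegebeur et al. (2025) introduced the lag and proved asymptotic normality. As the limiting variance is complicated, they based their intervals on the multiplier block bootstrap of Drees (2015). Liu et al. (2025) bootstrap a related measure with a finite limit. These results give no rate for the coverage error.

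That rate can be very slow. The bootstrap limit in equation (15) of Goegebeur et al. (2025) lacks a term of the limit in their Theorem 2.2, because the thresholds are not resampled. Extrapolation hides this discrepancy only by the factor $\log d$. Proposition 2.1 shows that the resulting coverage error can be of exact order $1/\log^2n$, even with no bias and no clustering.

Our contribution is to determine the best possible order. Assume geometric mixing, tail approximations at a rate $\rho\le1$, a variance condition, and $k=\lfloor n^a\rfloor$ with $0<a<2\rho/(1+2\rho)$. Among one-sided bounds with the local power that $k$ extremes provide, the smallest worst-case coverage error is then of order
$$b_n=\sqrt k\,(k/n)^\rho$$
(Theorems 2.2 and 2.3). This is the standardized bias of the Pareto approximation. Clustering, estimated thresholds, infinite variance of $X$ and the small number of extremes add nothing to this order. If the bias is absorbed into the target, the error drops to $1/n$ up to logarithms, however small $a$ is (Theorem 2.1).

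Coverage expansions for the tail index are known for independent data (Cheng and Peng, 2001; Haeusler and Segers, 2007). Higher-order theory for dependent data concerns non-extreme statistics (Götze and Hipp, 1983; Götze and Künsch, 1996; Lahiri, 2007; Lee and Lai, 2008). It uses high moments and a conditional Cramér condition, and neither follows from the tail assumptions made here. We know of no earlier higher-order coverage result for extremes of a time series.

Several ingredients are borrowed. Bootstrap iteration goes back to Beran (1987) and Hall and Martin (1988), the use of disjoint blocks to Carlstein (1986), and the reduction to polynomial statistics to Bhattacharya and Ghosh (1978). Kulik and Tong (2015) and Padoan et al. (2023) used homogeneity to replace heavy-tailed summands by angular ones. Unequal weights are known to remove lattice effects (Albers et al., 1976; Klartag and Sodin, 2012). Worst-case coverage error is the criterion of Calonico et al. (2022), and our lower bound uses a perturbation in the manner of Hall and Welsh (1984). The step that joins these is Lemma 4.2. By exchanging blocks at a distance adapted to the frequency, it gives an expansion that is uniform over the law of the clusters, and hence valid at every level of the bootstrap.

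Section 2 contains the results for nonnegative series, Section 3 treats real-valued series, and Section 4 gives the proofs.

## 2 Nonnegative time series

Fix a smooth nondecreasing function $w$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put
$$\tilde w(x)=\int_0^x\frac{w(s)}s\,ds,\qquad M(\gamma)=\int w'(s)s^{-1/\gamma}ds,\qquad \psi=\tilde w-\gamma_Xw .$$
Thus $w$ and $\tilde w$ are smooth versions of $\mathbb 1_{(1,\infty)}$ and $\log^+$, and $\psi$ is the score of a smoothed Hill estimator. A tail copula is a function $R(x,y)=\int\min\{xs,y(1-s)\}\,\mathsf H(ds)$, where $\mathsf H$ is a measure on $[0,1]$ under which $s$ and $1-s$ both integrate to one.

Fix $\rho\in(0,1]$ and $C_0>2$. Let $\mathcal C$ be the class of nonnegative strictly stationary series that satisfy the next three assumptions.

**Assumption $(\mathcal M)$** *The $\beta$-mixing coefficients satisfy $\beta(j)\le C_0e^{-j/C_0}$.*

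**Assumption $(\mathcal H)$** *The margins are continuous on $(0,\infty)$. There are $\gamma_X\in[1/C_0,1-1/C_0]$, $\gamma_Y,A_X,A_Y\in[1/C_0,C_0]$ and a tail copula $R$ with $R(1,1)\ge1/C_0$ such that $S_X=A_XX_h^{-1/\gamma_X}$ and $S_Y=A_YY_0^{-1/\gamma_Y}$ satisfy, for all $x,y>0$,*
$$|\mathbb P(S_\bullet\le x)-x|\le C_0x^{1+\rho},$$
$$|\mathbb P(S_X\le x,S_Y\le y)-R(x,y)|\le C_0\,x^{\gamma_X}y^{1-\gamma_X}(x\wedge y)^\rho .$$

**Assumption $(\mathcal V)$** *For $u\ge C_0$,*
$$\frac1{C_0}\le\frac1{\bar F_X(u)}\sum_{i\in\mathbb Z}\operatorname{Cov}\big(\psi(X_0/u),\psi(X_i/u)\big)\le C_0 .$$

The following lemma connects these assumptions with those of Goegebeur et al. (2025). Part (i) starts from their $(\mathcal D_\bullet)$ and $(\mathcal S)$. Part (ii) starts from versions of their $(\tilde{\mathcal R})$ and **(B)** that involve $X$ alone.

**Lemma 2.1** *(i) Let the margins be continuous on $(0,\infty)$, with $\bar F_\bullet(x)=A_\bullet x^{-1/\gamma_\bullet}(1+\delta_\bullet(x))$, where $|\delta_\bullet|$ is regularly varying with index $-\beta_\bullet<0$ and $\gamma_X<1$. Suppose that for a tail copula $R$ and some $\kappa>\gamma_X$, $\tau<0$,*
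$$\sup_{x>0}\frac{|t\,\mathbb P(\bar F_X(X_h)\le x/t,\ \bar F_Y(Y_0)\le1/t)-R(x,1)|}{x^\kappa\wedge1}=O(t^\tau),\qquad t\to\infty .$$
*Then $(\mathcal H)$ holds, for some $C_0$, whenever $\rho<\min(\beta_X\gamma_X,\beta_Y\gamma_Y,-\tau,\kappa-\gamma_X,1-\gamma_X)$.*

*(ii) Assume $(\mathcal M)$ and $(\mathcal H)$, and let each pair $(X_0,X_i)$ have a tail copula $R_i$. With $\chi(x)=(1+\log x)\mathbb 1_{\{x>1\}}$, suppose that*
$$\lim_{I\to\infty}\limsup_{u\to\infty}\frac1{\bar F_X(u)}\sum_{I\le i\le\log^2u}\mathbb E[\chi(X_0/u)\chi(X_i/u)]=0 .$$
*Then $(\mathcal V)$ holds for some $C_0$.*

Throughout, $\alpha\in(0,1)$ is fixed, $\Phi$ is the standard normal distribution function and $z=\Phi^{-1}(\alpha)$. We write $\mathbb P_0$ for the model in which the $X_t$ are independent with $\bar F_X(x)=x^{-5}$, $x\geq 1$, and $Y_t=X_{t+h}$.

### 2.1 Accuracy of the multiplier block bootstrap

The estimator of Goegebeur et al. (2025) is $\hat\theta=d^{\hat\gamma}\bar\theta$. Here $\hat\gamma$ is the mean of $\log(X_i/X_{(n-k)})$ over the indices with $X_i>X_{(n-k)}$, and $\bar\theta$ is the mean of $X_{i+h}$ over those with $Y_i>Y_{(n-k)}$. The bootstrap version $\hat\theta^*$ recomputes both means with weight $1+\xi_j$ on the $j$th block, where the $\xi_j$ are i.i.d. with mean $0$ and variance $1$. The upper confidence bound is $\hat\theta^2/q^*$, where $q^*$ is the conditional $\alpha$-quantile of $\hat\theta^*$.

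**Proposition 2.1** *Let $p=1/n$, $k=\lfloor n^a\rfloor$ with $0<a<1$, $\alpha\neq1/2$ and $\mathbb E|\xi_1|^3<\infty$. Let the block length be $\lfloor n^b\rfloor$ with $0<b<\min(a/2,1-a)$. Then*
$$\mathbb P_0\big(\theta_{h,p}\le\hat\theta^2/q^*\big)=1-\alpha+\frac{z\,\Phi'(z)}{2\log^2k}\,(1+o(1)).$$

### 2.2 Estimator and iterated confidence bounds

From now on,
$$k=\lfloor n^a\rfloor,\qquad 0<a<\frac{2\rho}{1+2\rho},\qquad 0<p\le\frac1n. \tag{1}$$
Let $r=\lceil\log^3n\rceil$, $\ell=\lceil\log^2n\rceil$ and $m=\lfloor n/(r+\ell)\rfloor$. Cut the pairs $(X_{i+h},Y_i)$ into $m$ blocks $\mathbf Z_1,\dots,\mathbf Z_m$ of length $r$, leaving out $\ell$ pairs after each block. Define the probability measure
$$\hat P=\frac1m\sum_{j=1}^m\omega_j\delta_{\mathbf Z_j},\qquad \omega_j=1+\frac{j-(m+1)/2}{m\log n}. \tag{2}$$
The omitted fraction of the sample tends to zero, and the weights tend to one.

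For a law $P$ of a block, let $\bar P$ be the average of its $r$ bivariate marginals. Let $u_X$ be the largest solution of the first equation below, and define $g_X$ by the second:
$$\frac nk\int w(x/u_X)\,d\bar P=1,\qquad g_X=\frac nk\int\tilde w(x/u_X)\,d\bar P. \tag{3}$$
Define $u_Y$ and $g_Y$ in the same way from the coordinate $y$. Next put
$$D=\frac nk\int\Psi_{g_X}\big((x/u_X)^{1/g_X},(y/u_Y)^{1/g_Y}\big)\,d\bar P,\qquad \Psi_g(x,y)=\frac{x^gy^{1-g}}{x+y}\,w(x+y), \tag{4}$$
$$\Theta(P)=d^{g_X}u_X\,\frac{D\,M(g_Y)^{1-g_X}}{(1-g_X)M(1)}. \tag{5}$$
If this does not define a positive number, set $\Theta(P)=1$. Our estimator is $\Theta(\hat P)$. It is of Weissman type, and its dependence factor $D$ is an integral of a bounded function.

For a law $P$ and a functional $f$, let $q_f(P)$ be the $\alpha$-quantile of $f(\hat P)-\log\Theta(P)$ when the blocks in (2) are drawn independently from $P$. Set
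$$f_0=\log\Theta,\qquad f_{j+1}=f_j-q_{f_j},\qquad B_{n,J}=\exp f_J(\hat P).$$
Then $B_{n,1}$ is the basic bootstrap upper bound, of the same form as $\hat\theta^2/q^*$, and $B_{n,J}$ uses $J$ nested levels of resampling. At each level the thresholds are re-estimated and the weights (2) are applied again. The procedure involves none of the constants in the assumptions.

### 2.3 Coverage without bias

Let $P_n$ be the law of $\mathbf Z_1$. The value $\Theta(P_n)$ is the population counterpart of the estimator, and depends only on the law of $(X_h,Y_0)$.

**Theorem 2.1** *Assume (1) and fix $J\ge1$. There is a constant $C$ such that, for all large $n$,*
$$\sup_{\mathcal C}\big|\mathbb P\big(\Theta(P_n)\le B_{n,J}\big)-(1-\alpha)\big|\le(\log n)^C\big(k^{-J/2}+n^{-1}\big).$$

### 2.4 Coverage under extrapolation

Coverage alone cannot be optimized: the bound that equals $\infty$ with probability $1-\alpha$, and $0$ otherwise, is exact. We say that $B_n$ has *local power of order $\sqrt k$* if, for some $c>0$ and all large $n$,
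$$\mathbb P\big(\theta_{h,p}\le B_n<\theta_{h,p}\,d^{\,x}\big)\ge c\,x\sqrt k\qquad\text{for }n^{-1}\le x\le k^{-1/2}. \tag{6}$$
In words, the false value $\theta_{h,p}d^x$ is rejected more often than the true one, by a margin proportional to its standardized distance from it.

The next two theorems form our main result.

**Theorem 2.2** *Assume (1) and fix $J\ge1$. There is a constant $C$ such that, for all large $n$,*
$$\sup_{\mathcal C}\big|\mathbb P(\theta_{h,p}\le B_{n,J})-(1-\alpha)\big|\le C\,b_n+(\log n)^Ck^{-J/2}.$$
*For $J\ge2/a$ the right-hand side is $O(b_n)$. Moreover, uniformly over $\mathcal C$, the bound $B_{n,J}$ satisfies (6) and $\log(B_{n,J}/\theta_{h,p})=O_{\mathbb P}(\log d/\sqrt k)$.*

**Theorem 2.3** *Assume (1), and let $C_0$ be large enough in terms of $\rho$, $h$ and $w$. If a sequence of possibly randomized bounds $B_n$ satisfies (6) under $\mathbb P_0$, then*
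$$\liminf_{n\to\infty}\ b_n^{-1}\sup_{\mathcal C}\big|\mathbb P(\theta_{h,p}\le B_n)-(1-\alpha)\big|>0 .$$

The choice $Y_t=X_{t+h}$ covers the extreme expected shortfall of a univariate series. The three theorems also hold, with the same proofs, for the quantile $U_X(1/p)$ if (5) is replaced by $u_X\{d/M(g_X)\}^{g_X}$.

Optimality is claimed only among bounds that satisfy (6). The results are asymptotic and concern exact bootstrap quantiles, whose Monte Carlo cost grows geometrically with $J$. The double bootstrap already reduces the second error term to $1/k$, up to logarithms.

## 3 Real-valued time series

For a real-valued series we compute $B_{n,J}$ from the positive parts.

**Corollary 3.1** *Theorem 2.2 remains true over the class of strictly stationary series for which $((X_t^+,Y_t^+))_{t\in\mathbb Z}\in\mathcal C$ and*
$$\mathbb E\big(X_h^-\mid Y_0>U_Y(1/p)\big)\le C_0\,p^{\rho-\gamma_X}\qquad\text{for }p\le1/C_0 .$$

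Goegebeur et al. (2025, Section 6.4) obtain a bound of this form, with $\rho=-\tau(1-\gamma_X)$, when the lower tail of $X$ is regularly varying and lighter than the upper tail.

## 4 Proofs

We write $\gamma=\gamma_X$ and take $n$ large. The letters $c,C$ denote positive constants, and $\Lambda$ denotes a bound of the form $(\log n)^C$. All three may change from line to line. In Sections 4.3 and 4.4 they are uniform over $\mathcal C$.

### 4.1 Proof of Lemma 2.1

(i) The marginal bounds are immediate. Put $E(x,y)=x^\gamma y^{1-\gamma}(x\wedge y)^\rho$. Taking $t=1/y$ in the hypothesis gives, for small $y$ and all $x$,
$$|\mathbb P(\bar F_X(X_h)\le x,\bar F_Y(Y_0)\le y)-R(x,y)|\le Cy^{1-\tau}\{(x/y)^\kappa\wedge1\}\le CE(x,y).$$
The case $x=1$ shows that $1-R(t,1)\le Ct^{-\rho}$. In particular $R(1,1)>0$.

Let $x,y\le x_0$ with $x_0$ small, and put $x'=\mathbb P(S_X\le x)$, $y'=\mathbb P(S_Y\le y)$. By the display at $(x',y')$, it suffices to bound $|R(x',y')-R(x,y)|$.

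If $x\le y$, monotonicity and homogeneity bound it by $Cy^\rho R(x,y)\le Cxy^\rho\le CE(x,y)$. If $y<x$, changing the second argument costs at most $|y'-y|\le Cy^{1+\rho}$. By concavity, the slope of $R(\cdot,y)$ beyond $x/2$ is at most $4\{y-R(x/4,y)\}/x\le C(y/x)^{1+\rho}$. Changing the first argument therefore also costs at most $Cy^{1+\rho}\le CE(x,y)$.

If $y>x_0$, both terms in $(\mathcal H)$ are at most $C(x\wedge y)\le CE(x,y)$. If $y\le x_0<x$, monotonicity in $x$ and the case $x=x_0$ show that both are $y+O(y^{1+\rho})$.

(ii) We have $|\psi'(x)|\le C/x$, and $\mathbb P(X_0>ux,X_i>uy)\le C\bar F_X(u)(xy)^{-1/(2\gamma)}$ for $x,y\ge1$. By dominated convergence, the $i$th normalized covariance tends to
$$c_i=\iint\psi'(x)\psi'(y)R_i(x^{-1/\gamma},y^{-1/\gamma})\,dx\,dy .$$
Lags beyond $\log^2u$ contribute $o(1)$ by Davydov's inequality. Since $|\psi|\le C\chi$, the hypothesis shows that the quantity in $(\mathcal V)$ tends to the absolutely convergent sum $\sum_ic_i$.

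To see that this sum is positive, let
$$K_N(s)=\sum_{|i|<N}(1-|i|/N)R_i(e^{s/2},e^{-s/2}),\qquad g(s)=e^{-s/2}\frac d{ds}\psi(e^{\gamma s}).$$
By homogeneity, $K_N(s'-s)$ is a limit of rescaled second moments of exceedance counts. So $K_N$ is positive definite, with a spectral measure $\nu_N$, and
$$\sum_{|i|<N}(1-|i|/N)c_i=\int|\hat g|^2d\nu_N .$$
Integration by parts gives $\hat g(0)=\gamma M(2\gamma)>0$. Hence $|\hat g(t)|^2\ge c(1-|t|/\delta)^+$ for some $\delta>0$. This triangle is the Fourier transform of a nonnegative Fejér kernel, and $K_N(s)\ge e^{-|s|/2}$. The integral therefore has a positive lower bound that does not depend on $N$. $\square$

### 4.2 Proof of Proposition 2.1

Here $\gamma=1/5$ and $d=k$. Call a variable *small* if, for some $c>0$, it is $O(n^{-c})$ outside an event of probability $O(n^{-c})$.

Outside an event of probability $O(n^{a+b-1})$, the two coordinates have the same $k+1$ largest values, and all of them lie in complete blocks. The ratios $V_i$ of the $k$ exceedances to $Y_{(n-k)}$ are i.i.d. Pareto variables, independent of the threshold and of the exceedance times. Put
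$$T_i=(\log k)(\log V_i-\gamma)+\{(1-\gamma)V_i-1\},\qquad v^2=\operatorname{Var}T_i\sim\gamma^2\log^2k .$$
Since $\theta_{h,p}=n^\gamma/(1-\gamma)$,
$$\sqrt k\log\frac{\hat\theta}{\theta_{h,p}}=\frac1{\sqrt k}\sum_iT_i+\sqrt k\log\frac{Y_{(n-k)}}{(n/k)^\gamma}+\text{small}.$$
By Rényi's representation, $\log Y_{(n-k)}$ is distributed as $\gamma\sum_{j=k+1}^nE_j/j$, with independent standard exponential $E_j$. The Berry–Esseen theorem puts the left-hand side within Kolmogorov distance $O(n^{-c})$ of $\mathcal N(0,v^2+\gamma^2)$.

Let $N_j$ be the number of exceedances in block $j$, and $\Sigma_j$ the sum of their $T_i$. The exceedance times form a uniform random subset, so $\mathbb E\sum N_j^2=O(k)$. Linearizing the two weighted means gives
$$\sqrt k\log(\hat\theta^*/\hat\theta)=k^{-1/2}\sum_j\xi_j\Sigma_j+\text{small}.$$
The two means assign an exceedance to different blocks only if it lies within $h$ of a boundary. Such exceedances contribute a term with second moment $O(\Lambda n^{-b})$, which is small.

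As $\mathbb EV_i^4<\infty$, the variable $k^{-1}\sum\Sigma_j^2$ has mean $v^2$ and variance $O(\Lambda/k)$. Also $\mathbb E\,k^{-3/2}\sum|\Sigma_j|^3=O(\Lambda k^{-1/2})$. The conditional Berry–Esseen theorem and Markov's inequality now give $\sqrt k\log(q^*/\hat\theta)=vz+\text{small}$. The coverage is therefore
$$1-\Phi\big(zv/\sqrt{v^2+\gamma^2}\big)+O(n^{-c}),$$
and a Taylor expansion finishes the proof. $\square$

### 4.3 Proof of Theorem 2.1

Put $\pi=rk/n$, $\varepsilon=(m\pi)^{-1/2}\sim k^{-1/2}$ and $s=\lceil2/a\rceil+1$. Then $\varepsilon^s\le1/n$, and $(k/n)^\rho=o(\varepsilon)$ by (1). A quantity is *negligible* if it is $O(n^{-N})$ for every $N$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

**First step: the estimating equations.** With $\vartheta=(\log u_X,g_X,\log u_Y,g_Y,D)$, equations (3) and (4) read
$$H_P(\vartheta):=\frac nk\int\phi(\cdot,\vartheta)\,d\bar P-(1,g_X,1,g_Y,D)=0,$$
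where $\phi$ collects the five integrands. We also write $\Theta(\vartheta)$ for the expression (5). Let $I=\int_0^\infty R(x^{-1/\gamma},1)\,dx$, which lies between $R(1,1)$ and $1/(1-\gamma)$. With $M_\bullet=M(\gamma_\bullet)$, define $\vartheta^\circ$ by
$$u_\bullet^\circ=(A_\bullet M_\bullet n/k)^{\gamma_\bullet},\qquad g_\bullet^\circ=\gamma_\bullet,\qquad D^\circ=(1-\gamma)M(1)M_X^{-\gamma}M_Y^{\gamma-1}I .$$

On a small fixed ball around $\vartheta^\circ$, the $\vartheta$-derivatives of $\phi$ of orders $0,\dots,s+1$ are bounded by
$$\Gamma(x,y)=C\Big(1+\log^+\frac x{u_X^\circ}+\log^+\frac y{u_Y^\circ}\Big)^{s+1}\mathbb 1_{\{x>cu_X^\circ\ \text{or}\ y>cu_Y^\circ\}} .$$
Indeed, each derivative of the fifth integrand contributes at most one logarithm of the arguments of $\Psi_g$. The logarithm of their ratio is absorbed by the bound $\Psi_g(x,y)\le\{(x\wedge y)/(x\vee y)\}^c$. By $(\mathcal H)$, both $\mathbb P(\Gamma\ne0)$ and every moment of $\Gamma$ are $O(k/n)$, and $\Gamma\le\Lambda$ w.o.p.

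**Lemma 4.1** *The first four coordinates of $H_{P_n}(\vartheta^\circ)$ are $O((k/n)^\rho)$, and the fifth is $O((k/n)^\rho\log n)$. The Jacobian of $H_{P_n}$ at $\vartheta^\circ$ is bounded and lower triangular. Up to $O((k/n)^\rho)$, its diagonal is $(-1/\gamma_X,-1,-1/\gamma_Y,-1,-1)$ and its $(2,1)$ entry is $-1$. Finally,*
$$\theta_{h,p}=\Theta(\vartheta^\circ)\big\{1+O\big(p^\rho\log(1/p)\big)\big\}.$$

**Proof.** For $x\ge1$,
$$\frac nk\,\mathbb P(X_0>xu_X^\circ)=M_X^{-1}x^{-1/\gamma}\{1+O((k/n)^\rho)\},$$
and likewise for $Y$. Integrate this against $w'(x)$, $w(x)/x$ and $(xw'(x))'$. This proves the claims on the first four coordinates and on the Jacobian.

At $\vartheta^\circ$ the arguments of $\Psi_\gamma$ are $k/(nM_\bullet S_\bullet)$. Since $\Psi_\gamma$ vanishes on the axes, the right-hand side of the equation for $D$ equals
$$\iint\partial_1\partial_2\Psi_\gamma(x,y)\ \frac nk\,\mathbb P\Big(S_X\le\frac k{nM_Xx},\,S_Y\le\frac k{nM_Yy}\Big)\,dx\,dy, \tag{7}$$
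where $|\partial_1\partial_2\Psi_\gamma|\le Cx^{\gamma-1}y^{-\gamma}(x+y)^{-1}\mathbb 1_{\{x+y\ge1\}}$.

Replace the probability by $R$ at the same arguments. By $(\mathcal H)$ the integrand changes by at most $C(k/n)^\rho(xy)^{-1}(x+y)^{-1-\rho}\mathbb 1_{\{x+y\ge1\}}$. Over $\{x\wedge y\ge(k/n)^{C_0}\}$ this integrates to $O((k/n)^\rho\log n)$. On the complement, both normalized terms are at most $C/(x\vee y)$, which gives a contribution $O(k/n)$.

By the spectral representation of $R$, the modified integral (7) is
$$\int\!\!\int_0^\infty\Psi_\gamma\Big(\frac{tv}{M_X},\frac{t(1-v)}{M_Y}\Big)\frac{dt}{t^2}\,\mathsf H(dv)=\frac{M(1)}{M_X^\gamma M_Y^{1-\gamma}}\int v^\gamma(1-v)^{1-\gamma}\,\mathsf H(dv).$$
This equals $D^\circ$, because $\int_0^\infty\min(x^{-1/\gamma}v,1-v)\,dx=v^\gamma(1-v)^{1-\gamma}/(1-\gamma)$.

For the last claim, note that $\Theta(\vartheta^\circ)=(A_X/p)^\gamma I$. Up to a null set, the conditioning event is $\{S_Y\le y\}$ with $y=p\{1+O(p^\rho)\}$. Hence
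$$\theta_{h,p}=p^{-1}(A_X/y)^\gamma\int_0^\infty\mathbb P(S_X\le yx^{-1/\gamma},S_Y\le y)\,dx .$$
The integrand differs from $yR(x^{-1/\gamma},1)$ by at most $Cy\min\{1,\ y^\rho x^{-1}(x^{-\rho/\gamma}\wedge1)\}$. Integrating this bound completes the proof. $\square$

**Second step: a family of laws that is stable under resampling.** From now on, $\Gamma$ denotes the sum of the envelope over a block. Let $\zeta$ be the vector of block sums of $\partial^\nu_\vartheta\phi(\cdot,\vartheta^\circ)$, $|\nu|\le s$. For each nonconstant monomial $\zeta^\mu$ put
$$v_\mu(P)=\pi^{-1}\int\zeta^\mu\,dP,$$
and let $y=y(P)$ be the vector of the $v_\mu$ of degree one. Let $\mathcal P_K$ be the convex set of block laws $P$ with
$$\Gamma\le\log^Kn\quad P\text{-a.s.},\qquad P(\Gamma\ne0)\le\pi\log^Kn,\qquad \max_{|\mu|\le2}|v_\mu(P)-v_\mu(P_n)|\le\varepsilon\log^Kn .$$
All bounds below are uniform on $\mathcal P_K$, for each fixed $K$. In particular $v_\mu=O(\Lambda)$.

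Draw the blocks independently from $P\in\mathcal P_K$, and put
$$W_\mu=\frac{v_\mu(\hat P)-v_\mu(P)}\varepsilon=\varepsilon\sum_{j=1}^m\omega_j\big(\zeta_j^\mu-\mathbb E\zeta_j^\mu\big).$$
By Bernstein's inequality, $W_\mu=O(\Lambda)$ w.o.p. and in every $L^q$. The same inequality applies to the indicator of $\{\Gamma\neq0\}$. Hence, for some $K'$,
$$\hat P\in\mathcal P_{K'}\quad\text{w.o.p.} \tag{8}$$

The observed blocks reduce to this setting. Their joint law is within total variation distance $m\beta(\ell-h)$ of the product of their marginals (Eberlein, 1984), and this distance is negligible. Let $P^\flat$ be $P_n$ conditioned on $\{\Gamma\le\log^Kn\}$, with $K$ large. The conditioning changes probabilities and moments negligibly. So $P^\flat\in\mathcal P_K$, and we may assume that the observed blocks are i.i.d. with law $P^\flat$.

**Third step: reduction to a smooth function of moments.** Let $P\in\mathcal P_K$. By Lemma 4.1, $H_P(\vartheta^\circ)=O(\Lambda\varepsilon)$ and the Jacobian there has a bounded inverse. The derivatives of $H_P$ up to order $s+1$ are $O(\Lambda)$. So $H_P$ has a zero within $O(\Lambda\varepsilon)$ of $\vartheta^\circ$. The threshold equations are monotone, with a nonzero derivative at this zero. It is therefore the solution used in (5).

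The Taylor polynomial of $H_P$ of degree $s$ at $\vartheta^\circ$ is determined by $y$. By the implicit function theorem, its zero is a smooth function of $y$ on a fixed ball around $y(P_n)$. The two zeros differ by $O(\Lambda\varepsilon^{s+1})$. Thus
$$f_0(P)/\log d=F(y(P))+O(\Lambda\varepsilon^{s+1}), \tag{9}$$
where the derivatives of $F$ of each positive order are uniformly bounded. The same local inversion applies to $P_n$, and shows that $\{f_0(P_n)-f_0(P^\flat)\}/\log d$ is negligible.

Let $\bar\omega_q=m^{-1}\sum_j\omega_j^q$, and define
$$L=\nabla F(y)\cdot(W_\mu)_{|\mu|=1},\qquad \sigma^2=\operatorname{Var}L=\bar\omega_2\,\pi^{-1}\operatorname{Var}_P(\nabla F(y)\cdot\zeta).$$
We claim that
$$c\le\sigma\le C\quad\text{on }\mathcal P_K. \tag{10}$$
Since $\sigma^2$ varies by $O(\Lambda\varepsilon)$ around its value at $P_n$, we evaluate it there.

As $\log d\ge c\log n$, the gradient of $\log\Theta(\vartheta)/\log d$ is $(0,1,0,0,0)+O(1/\log n)$. By Lemma 4.1, $\nabla F\cdot\zeta$ is then the block sum of $\lambda^\circ\cdot\phi(\cdot,\vartheta^\circ)$, up to $O(\Lambda\varepsilon)\Gamma$, where
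$$\lambda^\circ=(-\gamma,1,0,0,0)+O(1/\log n).$$
The Cauchy–Schwarz and Davydov inequalities bound the lag-$i$ covariances of the coordinates of $\phi$ by $C\min(k/n,e^{-c|i|})$. The block sum of each coordinate thus has variance $O(\pi\log n)$. So the remainder in $\lambda^\circ$ changes $\sigma$ by $o(1)$.

The leading part is the block sum of $\psi(X_i/u_X^\circ)$. Its variance divided by $\pi$ is
$$\frac nk\sum_{i\in\mathbb Z}\operatorname{Cov}\big(\psi(X_0/u_X^\circ),\psi(X_i/u_X^\circ)\big)+O\big(r^{-1}\log^2n\big).$$
Assumption $(\mathcal V)$ now gives (10).

Let $\mathcal A$ be the set of polynomials, with constant coefficients, in finitely many of the following: $\pi$, the $\bar\omega_q$, the $v_\mu$, the derivatives of $F$ at $y$ of positive order, $\sigma$ and $1/\sigma$. Its elements are $O(\Lambda)$, and it is closed under $\partial/\partial v_\mu$. By (8), convexity and Taylor's formula, every $A\in\mathcal A$ satisfies
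$$A(\hat P)=A(P)+\sum_{i=1}^{s-1}\varepsilon^iA_i(W)+O(\Lambda/n)\quad\text{w.o.p.}, \tag{11}$$
where the $A_i$ are polynomials with coefficients in $\mathcal A$, evaluated at $P$.

**Fourth step: a uniform Edgeworth expansion.**

**Lemma 4.2** *Let $T=L+\sum_{i=0}^{s-1}\varepsilon^iQ_i$, where $Q_0\in\mathcal A$ and the other $Q_i$ are polynomials in finitely many $W_\mu$ with coefficients in $\mathcal A$. There are polynomials $p_i$ with coefficients in $\mathcal A$ such that*
$$G(x)=\Phi(\tilde x)+\Phi'(\tilde x)\sum_{i=1}^{s-1}\varepsilon^ip_i(\tilde x),\qquad \tilde x=\frac{x-Q_0}\sigma,$$
*satisfies $\sup_x|\mathbb P(T\le x)-G(x)|=O(\Lambda/n)$ on $\mathcal P_K$. There are also $a_i\in\mathcal A$, with $a_0=Q_0+\sigma z$, such that $G(\sum_{i<s}\varepsilon^ia_i)=\alpha+O(\Lambda/n)$ and, at each $P$:*

*(a) $a_i$ does not depend on the $Q_l$ with $l>i$;*

*(b) subtracting a constant $c_i\in\mathcal A$ from each $Q_i$ replaces each $a_i$ by $a_i-c_i$.*

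**Proof.** Let $W$ be the finite vector of the $W_\mu$ that occur, and $\mathbf m_j$ the corresponding vector of monomials $\zeta_j^\mu$. Write $L=\lambda\cdot W$ and $Q=\sum_{i\ge1}\varepsilon^iQ_i$.

*Low frequencies: $|t|\le\log^4n$.* For $q\ge2$, the $q$th cumulant tensor of $W$ is $\varepsilon^{q-2}\kappa_q$, where $\kappa_q$ is $\bar\omega_q/\pi$ times the $q$th cumulant tensor of $\mathbf m_1$. The entries of $\kappa_q$ belong to $\mathcal A$. For complex $u$ with $|u|\le1/\Lambda$ we have
$$\big|\pi^{-1}\log\mathbb Ee^{u\cdot(\mathbf m_1-\mathbb E\mathbf m_1)}\big|\le1 .$$
Cauchy's estimates therefore give $|\kappa_q|\le q!\Lambda^q$, with one $\Lambda$ for all $q$.

Hold $P$ fixed and consider the formal power series in a variable $\eta$,
$$\chi(t,\eta)=e^{\mathrm itQ_0}\exp\Big(\mathrm it\sum_{i\ge1}\eta^iQ_i(-\mathrm i\partial_u)\Big)\exp\Big(\sum_{q\ge2}\frac{\eta^{q-2}}{q!}\kappa_q[(\mathrm iu)^{\otimes q}]\Big)\bigg|_{u=t\lambda}.$$
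It has the form $e^{\mathrm itQ_0-\sigma^2t^2/2}\{1+\sum_{i\ge1}\eta^i\Pi_i(\mathrm it)\}$, where the $\Pi_i$ are polynomials with coefficients in $\mathcal A$ and $\Pi_i(0)=0$. Termwise Fourier inversion gives a formal distribution function. Let $G$ be its truncation below order $s$, evaluated at $\eta=\varepsilon$.

Replacing $e^{\mathrm itQ}$ by its Taylor polynomial of degree $s-1$ changes $\mathbb Ee^{\mathrm itT}$ by $O(\Lambda\varepsilon^s)$. The result is exactly $\chi(t,\varepsilon)$ with the operator exponential truncated in the same way. This truncated expression is analytic in $\eta$ and $O(\Lambda)$ on a disc of radius $1/\Lambda$. By Cauchy's estimates, $\mathbb Ee^{\mathrm itT}$ differs from the Fourier–Stieltjes transform of $G$ by $O(\Lambda\varepsilon^s)$.

*High frequencies: $\log^4n<|t|\le n$.* Let
$$g=\Big\lfloor\frac{m\log^4n}{4|t|}\Big\rfloor\in[1,m/4],\qquad \delta=\frac g{m\log n}.$$
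Then $\omega_{j+g}-\omega_j=\delta$ for all $j$, and $|t|\delta$ is of exact order $\log^3n$. Splitting the indices into runs of length $2g$ gives at least $m/4$ disjoint pairs $(j,j+g)$.

Exchange the two blocks of each pair independently with probability $1/2$. The blocks are i.i.d., so the law of $T$ is unchanged. After the exchanges,
$$W=W^\circ+\sum_je_j\Delta_j,\qquad \Delta_j=\tfrac12\varepsilon\delta(\mathbf m_{j+g}-\mathbf m_j).$$
The sum runs over the pairs, and the $e_j$ are independent random signs. The vector $W^\circ$ is computed with the weights averaged within each pair.

Put $\tau_j=t\lambda\cdot\Delta_j$. By (10), $\mathbb E\sum\tau_j^2\ge ct^2\delta^2$. Bernstein's inequality shows that, w.o.p.,
$$|W^\circ|\le\Lambda,\qquad\sum|\Delta_j|^2\le\Lambda\delta^2,\qquad\max|\tau_j|\le\Lambda\varepsilon,\qquad\sum\tau_j^2\ge c\log^6n .$$
Condition on blocks with these properties. Up to a constant, $tT$ then equals $\sum e_j\tau_j+Z$, where $Z=t\{Q(W)-Q(W^\circ)\}$. Khintchine's inequality gives
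$$\mathbb E|Z|^s\le\Lambda(|t|\delta\varepsilon)^s\le\Lambda\varepsilon^s .$$
At this cost we may replace $e^{\mathrm iZ}$ by its Taylor polynomial of degree $s-1$.

That polynomial has bounded degree in the signs, and the absolute values of its coefficients sum to at most $n^C$. Each monomial involves $O(1)$ signs. Its expectation against $\exp(\mathrm i\sum e_j\tau_j)$ is bounded by the product of $|\cos\tau_j|$ over the remaining pairs, and hence by $C\exp(-c\log^6n)$. Thus $|\mathbb Ee^{\mathrm itT}|\le\Lambda\varepsilon^s$. The transform of $G$ is negligible in this range, by (10).

*Conclusion.* The two transforms differ by $O(\Lambda/n)$ on $[-n,n]$. They also differ by $O(\Lambda|t|)$, which we use for $|t|\le1/n$. Since $G'$ is bounded, Esseen's smoothing inequality proves the expansion.

Define $\sum\eta^ia_i$ as the formal $\alpha$-quantile of the formal distribution function. Solving order by order requires division only by $\Phi'(z)/\sigma$, so $a_i\in\mathcal A$. Taylor's formula gives $G(\sum_{i<s}\varepsilon^ia_i)=\alpha+O(\Lambda\varepsilon^s)$. Property (a) is clear from the definition of $\chi$. The operation in (b) multiplies $\chi$ by $\exp(-\mathrm it\sum\eta^ic_i)$, and so translates the formal distribution function. $\square$

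**Fifth step: iteration.** For blocks drawn from $P$, put
$$\mathcal R_j=\frac{f_j(\hat P)-f_0(P)}{\varepsilon\log d}.$$
We show by induction that, on every $\mathcal P_K$, we have $\mathcal R_j=T_j+O(\Lambda/n)$ w.o.p. Here $T_j$ is as in Lemma 4.2, and its quantile coefficients $a_{j,i}$ vanish for $i<j$.

For $j=0$ this follows from (9) and Taylor's formula. Suppose that it holds for $j$, and let $G_j$ be the expansion of $T_j$. The derivative of $G_j$ is bounded, and it is bounded away from zero near $a_{j,0}$. Lemma 4.2 then gives
$$\frac{q_{f_j}(P)}{\varepsilon\log d}=\sum_{j\le i<s}\varepsilon^ia_{j,i}(P)+O(\Lambda/n).$$
This holds for every $K$, so by (8) it applies w.o.p. to $\hat P$. Therefore
$$\mathcal R_{j+1}=\Big[T_j-\sum_{j\le i<s}\varepsilon^ia_{j,i}(P)\Big]-\sum_{j\le i<s}\varepsilon^i\{a_{j,i}(\hat P)-a_{j,i}(P)\}+O(\Lambda/n).$$
By (b), all quantile coefficients of the statistic in brackets vanish. By (11), the second sum only adds polynomial terms of order $\varepsilon^{j+1}$ or higher. By (a), the coefficients $a_{j+1,i}$ vanish for $i\le j$, which completes the induction.

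For $J\ge1$ the term $Q_0$ of $T_J$ is $-\sigma z$. Taking $P=P^\flat$, we obtain, uniformly in $x$,
$$\mathbb P(\mathcal R_J<x)=G_J(x)+O(\Lambda/n),\qquad G_J(0)=\alpha+O(\Lambda\varepsilon^J+\Lambda/n), \tag{12}$$
$$G_J(x)=\Phi(z+x/\sigma)+O(\Lambda\varepsilon),\qquad G_J'(x)=\sigma^{-1}\Phi'(z+x/\sigma)+O(\Lambda\varepsilon). \tag{13}$$
The event $\{\Theta(P_n)\le B_{n,J}\}$ is $\{\mathcal R_J\ge x\}$ for a negligible $x$. The theorem follows. $\square$

### 4.4 Proofs of Theorem 2.2 and Corollary 3.1

By Lemma 4.1, the zero of $H_{P_n}$ is within $O((k/n)^\rho\log n)$ of $\vartheta^\circ$. Since the system is triangular, its coordinate $g_X$ is within $O((k/n)^\rho)$ of $\gamma$. Only this coordinate is multiplied by $\log d$ in $\log\Theta$. Using $\log d\ge c\log n$ and the last claim of Lemma 4.1, we get
$$x_n:=\frac{\log\theta_{h,p}-f_0(P^\flat)}{\varepsilon\log d}=O(b_n).$$
The coverage event is $\{\mathcal R_J\ge x_n\}$. As $\rho\le1$, we have $b_n\ge k^{3/2}/n$, so $\Lambda/n=o(b_n)$. The coverage bound now follows from (10), (12) and (13). If $J\ge2/a$, then $k^{-J/2}=O(1/n)$, and the second term is absorbed as well.

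The same relations show that $\mathcal R_J-x_n$ is uniformly tight, which gives the order of $\log(B_{n,J}/\theta_{h,p})$. The probability in (6) equals
$$G_J(x_n+x/\varepsilon)-G_J(x_n)+O(\Lambda/n)\ge c\,x\sqrt k-\Lambda/n .$$
Since $x\sqrt k\ge\sqrt k/n$, this proves (6).

For a real-valued series, the bound on $X_h^-$ and Lemma 4.1 show that $\theta_{h,p}$ is the MES of the positive parts times $1+O(p^\rho)$. This changes $x_n$ by $O(b_n)$, and the corollary follows. $\square$

### 4.5 Proof of Theorem 2.3

Fix a small $\delta>0$, and put
$$q=\delta k/n,\qquad \Delta=q^\rho,\qquad \gamma_0=1/5,\qquad \gamma_1=\gamma_0+\Delta,\qquad x_1=q^{-\gamma_0}.$$
Under $\mathbb P_1$, let the $X_t$ be independent, let $Y_t=X_{t+h}$, and let
$$\bar F_X(x)=x^{-1/\gamma_0}\quad(1\le x\le x_1),\qquad \bar F_X(x)=q(x/x_1)^{-1/\gamma_1}\quad(x>x_1).$$

We first check that both models belong to $\mathcal C$. They are $h$-dependent, so $(\mathcal M)$ holds. Under $\mathbb P_1$ we have $A_X=q^{1-\gamma_0/\gamma_1}\to1$ and $\mathbb P_1(S_X\le x)=x$ for $x\le q$. For $q<x\le1$,
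$$|\mathbb P_1(S_X\le x)-x|\le x\{(x/q)^{\Delta/\gamma_0}-1\}\le Cx\Delta\log(x/q)\le C\rho^{-1}x^{1+\rho}.$$
For $x>1$ the required bound is trivial. Since $S_X=S_Y$, Assumption $(\mathcal H)$ follows with $R(x,y)=x\wedge y$. Given $X_0>u$, the variable $\log(X_0/u)$ has hazard rate $5+O(\Delta)$, which yields $(\mathcal V)$. The case of $\mathbb P_0$ corresponds to $\Delta=0$.

Let $\theta_0$ and $\theta_1$ be the two values of the MES. Then $\theta_i=x_1(q/p)^{\gamma_i}/(1-\gamma_i)$, so
$$\theta_1/\theta_0\ge(\delta d)^\Delta\ge d^{\Delta/2}.$$
By (1), $\Delta/2$ lies in $[n^{-1},k^{-1/2}]$. Hence (6) gives $\mathbb P_0(\theta_0\le B_n<\theta_1)\ge c\Delta\sqrt k/2$.

The Kullback–Leibler divergence per observation is $O(q\Delta^2)$. By Pinsker's inequality, the two laws of the sample are within total variation distance $C\Delta\sqrt{\delta k}$, with $C$ independent of $\delta$. Consequently,
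$$\mathbb P_0(\theta_0\le B_n)-\mathbb P_1(\theta_1\le B_n)\ge\big(c/2-C\sqrt\delta\big)\Delta\sqrt k=\big(c/2-C\sqrt\delta\big)\delta^\rho\,b_n .$$
For small $\delta$ this is a positive multiple of $b_n$. One of the two coverage probabilities differs from $1-\alpha$ by at least half of it. $\square$
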